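# Sparse Range Estimation Has Best Feasible Order 2, 3, 4, or ∞ on Every Subgraph-Closed Class, Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kreinovich showed that the range of a polynomial over a box of width $\varepsilon$ can be feasibly estimated with asymptotic accuracy $\varepsilon^{2-\delta}$, and that the exponent 2 cannot be raised unless P = NP. We determine how far sparsity can raise it. We consider polynomials of fixed degree with bounded coefficients, on bounded boxes, whose interaction graphs lie in a class closed under subgraphs. If P ≠ NP, the best feasible exponent is always 2, 3, 4, or ∞. It is 2 for treewidth two, 3 for forests, and 4 for paths. It is infinite exactly when the class omits some path. For such classes, we compute the range within any $\eta>0$ in time polynomial in the input length and $\log(1/\eta)$.

## 1 Formulation of the Problem

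Suppose that we want the range of a polynomial $f(x_1,\dots,x_n)$ over a box whose sides have length at most $\varepsilon$. Linearization gives an error of order $\varepsilon^2$. Higher orders are available from the range of a polynomial approximation of higher degree [6, 13], but that range is expensive to find when $n$ is large. Answering a question of A. Neumaier, Kreinovich [12] proved that asymptotic accuracy $\varepsilon^{2-\delta}$ is feasible (attainable in polynomial time), whereas $c\varepsilon^2$ is NP-hard for small $c$.

Functions of many variables often have a sparse structure. Typical examples are a chain $\sum_i\varphi_i(x_i,x_{i+1})$ and a sum $\sum_i\varphi_i(y,x_i)$ with a few shared parameters $y$. This suggests asking Neumaier's question for each sparsity pattern. Which patterns allow an exponent above 2, and which exponents occur?

The closest earlier work is by Del Pia and Khajavirad [7]. They proved that minimizing a quadratic over a box is strongly NP-hard at treewidth two. They also proved the following result, which we will use.

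**Theorem** (Del Pia and Khajavirad 2026). *The minimum over $[0,1]^n$ of a rational quadratic whose interaction graph is a forest can be computed exactly in polynomial time.*

Further tractable classes, defined by conditions on the coefficients as well as on the graph, appear in [7, 11]. For bounded treewidth and any fixed degree, accuracy $\eta$ can be reached in time polynomial in $1/\eta$ [4]. This does not answer our question, since a width $\varepsilon$ can be written with about $\log(1/\varepsilon)$ digits.

We prove three results beyond the quadratic case.

- Cubics are NP-hard on combs, which are trees of maximum vertex degree 3.
- Cubics are feasible on graphs of bounded vertex degree that contain no subdivision of a fixed comb. This includes paths.
- Polynomials of every degree are feasible on graphs whose paths have bounded length, that is, on graphs of bounded treedepth.

Both algorithms run in time polynomial in the input length and $\log(1/\eta)$. It follows that, unless P = NP, a subgraph-closed class either allows every order of accuracy or allows no order above four.

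## 2 Definitions and the Main Results

**Definition 1.** *A case consists of a rational polynomial $f$, given as a list of monomials, and a product $X$ of $n$ rational intervals, some of which may be points.*

- *Its width $\varepsilon$ is the length of the longest interval.*
- *It is normalized if $X\subseteq[-1,1]^n$ and all coefficients lie in $[-1,1]$.*
- *Its (interaction) graph has the variables as vertices. Two variables are adjacent if they occur in a common monomial.*
- *To solve it with accuracy $\eta$ is to compute $\min_X f$ and $\max_X f$ within $\eta$.*

Normalized cases have non-linearity degree at most 1 in the sense of [12], so our lower bounds also hold in that setting. We bound the coefficients themselves because the non-linearity degree does not control derivatives of order above two.

**Definition 2.** *Following [12], asymptotic accuracy $\varepsilon^s$ is feasible for a family of normalized cases if a polynomial-time algorithm attains this accuracy whenever $\varepsilon\le\varepsilon_0(n)$. Here $\varepsilon_0(n)>0$ must be computable in time polynomial in $n$.*

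**Definition 3.** *A class $\mathcal G$ of graphs is monotone if it is closed under subgraphs. Its critical exponent $\kappa(\mathcal G)$ is the supremum of all $s$ such that, for every $d$, asymptotic accuracy $\varepsilon^s$ is feasible for the normalized cases of degree at most $d$ with graph in $\mathcal G$.*

We first observe that any improvement of an integer exponent gains a whole order.

**Proposition 1.** *Let $\mathcal G$ be monotone and let $k\ge1$ be an integer. For cases with graph in $\mathcal G$, the following are equivalent.*

*(a) For some $\delta>0$, asymptotic accuracy $\varepsilon^{k+\delta}$ is feasible for normalized cases of degree at most $k$.*

*(b) Cases of degree at most $k$ can be solved with any given accuracy $\eta\in(0,1)$ in time polynomial in the input length and $\log(1/\eta)$.*

*(c) For every $d$, normalized cases of degree at most $d$ and of any width can be solved in polynomial time with accuracy $(2n+2)^d\varepsilon^{k+1}$.*

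A *comb* is obtained from a path by attaching one new leaf to each vertex.

**Theorem 1.** *For every $\delta>0$, attaining asymptotic accuracy $\varepsilon^{k+\delta}$ is NP-hard for normalized cases with homogeneous polynomials of degree $k$ in each of these settings:*

*(a) $k=2$, and the graph has treewidth at most two;*

*(b) $k=4$, and the graph is a path;*

*(c) $k=3$, and the graph is a subgraph of a comb.*

Parts (a) and (b) are routine encodings, and we claim no novelty for them (cf. [4, 7]). In all three parts, homogeneity lets the hard polynomial stay fixed while its box shrinks. The widths used are exponentially small, as the result of [4] requires.

The next two theorems give matching algorithms.

**Theorem 2.** *Fix $\Delta$ and a comb $K$. Consider cases of degree at most 3 whose graphs have vertex degrees at most $\Delta$ and contain no subdivision of $K$. They can be solved with accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$.*

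**Theorem 3.** *Fix $h$. Cases whose graphs contain no path on more than $h$ vertices can be solved with accuracy $\eta$ in time polynomial in the input length, the degree of the polynomial, and $\log(1/\eta)$.*

The exponents in these running times depend on $\Delta$, $K$, and $h$. Together, the results give the following classification.

**Theorem 4.** *Assume P ≠ NP, and let $\mathcal G$ be monotone.*

*(a) $\kappa(\mathcal G)\in\{2,3,4,\infty\}$.*

*(b) $\kappa(\mathcal G)=\infty$ if and only if $\mathcal G$ omits some path.*

*(c) If $\mathcal G$ has bounded vertex degree and is closed under topological minors, then $\kappa(\mathcal G)\ge4$ if and only if $\mathcal G$ omits some comb.*

*(d) The critical exponent is 2 for graphs of treewidth at most two, 3 for forests, and 4 for disjoint unions of paths.*

We do not give a general structural test that separates 2 from 3, or one that separates 3 from 4 outside the classes in (c).

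## 3 Proofs

Replacing $f$ by $-f$ exchanges the two endpoints of the range, so we discuss only minima. Affine changes of individual variables create no new edges.

### Proof of Proposition 1

*(a) implies (b).* By scaling, we may assume that the given case $(g,X)$ is normalized. For $0<\lambda\le1$, put $f(x)=\lambda^kg(x/\lambda)$. The case $(f,\lambda X)$ is normalized, has the same graph, and has width at most $2\lambda$. Its minimum is $\lambda^k\min_Xg$.

If $2\lambda\le\varepsilon_0(n)$, we therefore obtain $\min_Xg$ within $2^{k+\delta}\lambda^\delta$. A number $\lambda$ with polynomially many digits meets this condition and makes the error at most $\eta$. Note that $f=g$ if $g$ is homogeneous of degree $k$.

*(b) implies (c).* We use Taylor truncation, as in [6]. If $\varepsilon=0$, evaluate $f$. Otherwise, take its Taylor polynomial of degree $k$ at the midpoint of $X$. This creates no new edges.

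There are at most $(n+1)^d$ monomials in $f$. Each contributes at most $2^d$ discarded terms, each bounded by $(\varepsilon/2)^{k+1}$. It remains to apply (b) with $\eta=(\varepsilon/4)^{k+1}$.

*(c) implies (a).* For every $\delta>0$, (c) gives asymptotic accuracy $\varepsilon^{k+1-\delta}$, with $\varepsilon_0(n)=(2n+2)^{-\lceil d/\delta\rceil}$. ∎

### Proof of Theorem 1

By the first part of the preceding proof, it suffices to show that finding polynomially many digits of the minimum is NP-hard. We reduce from Partition, Subset Product, and Subset Sum [9]. In each problem, $a_1,\dots,a_m$ are positive integers, and we write $A=\sum_i a_i$.

**(a)** Take
$$g=\sum_{i=1}^m\big((s_i-s_{i-1}-a_ix_i)^2-x_i^2\big),$$
with $x_i\in[-1,1]$, $s_0=s_m=0$, and the other $s_i\in[-A,A]$. The graph is a chain of triangles. If a partition exists, the minimum is $-m$.

Conversely, suppose $g<-m+\gamma^2$, where $\gamma=1/(m+A)$. Then each $|s_i-s_{i-1}-a_ix_i|$ and each $1-|x_i|$ is below $\gamma$. The integer $\sum_i a_i\operatorname{sign}x_i$ thus has absolute value below 1, so it is zero.

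**(b)** For a positive integer target $T$, take
$$g=\sum_{i=1}^m(x_i-x_{i-1})^2(x_i-a_ix_{i-1})^2,$$
with $x_0=1$, $x_m=T$, and the other $x_i\in[1,T]$. If some subset has product $T$, the minimum is 0.

Conversely, suppose $g<\gamma^4$, where $\gamma=1/(m\prod_i a_i)$. For each $i$, we have $|x_i-b_ix_{i-1}|<\gamma$ for some $b_i\in\{1,a_i\}$. Hence $|T-\prod_i b_i|<1$, and $T=\prod_i b_i$.

**(c)** We first turn Subset Sum into a problem about reflections, and then express the reflections by a cubic.

*Step 1: optional reflections.* Let the target satisfy $1\le T\le A$. Put $r=2m$, $e_{2i-1}=3^iA$, and $e_{2i}=3^iA+a_i$. Start from $t=0$. For $j=1,\dots,r$ in turn, either keep $t$ or replace it by $e_j-t$.

Using both reflections of the $i$-th pair adds $a_i$. If $I$ is the set of pairs from which exactly one reflection is used, the final value is
$$\sum_{i\in I}\pm3^iA+\sum_i\theta_ia_i,\qquad\theta_i\in\{0,\pm1\}.$$
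For nonempty $I$, its absolute value is at least $2A$. So $T$ can be reached exactly when it is a subset sum.

Let $E=\sum_j e_j$. All values of $t$ lie in $[-E,E]$. In the coordinate $s=3/2+t/(2E)\in[1,2]$, the $j$-th reflection has center $c_j=3/2+e_j/(4E)$. Put $S_0=\{3/2\}$, $S_r=\{3/2+T/(2E)\}$, and $S_j=[1,2]$ for $0<j<r$.

*Step 2: a cost for reflections.* For $y\ge0$, let
$$\Phi(x,y)=y^3-3x^2y+2|x|^3=(y-|x|)^2(y+2|x|)\ge\big|y-|x|\big|^3.$$
Let $\mu$ be the minimum, over $s_j\in S_j$ and $y_j\in[0,1]$, of
$$\sum_{j=1}^r\big(\Phi(s_{j-1}-c_j,y_j)+\Phi(s_j-c_j,y_j)\big).\tag{1}$$
If $T$ can be reached, then $\mu=0$.

Conversely, suppose $\mu<\gamma^3$, where $\gamma=1/(4rE)$. At a minimizer, each $s_j$ is at distance less than $2\gamma$ from $s_{j-1}$ or from $2c_j-s_{j-1}$. Reflections preserve distances. The corresponding exact sequence of moves therefore ends at distance less than $1/(2E)$ from $s_r$. Its final value of $t$ is an integer, and so equals $T$.

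*Step 3: removing the absolute value.* Let $s,c\in[1,2]$, $x=s-c$, and $x_\pm=\max(\pm x,0)$. Then
$$\min_{z\in[1,c]}(s-z)^2s=s\,x_+^2,\qquad \min_{w\in[c,2]}(s-w)^2w=c\,x_-^2.$$
These minima add up to $x_+^3+cx^2$. Since $2|x|^3=4x_+^3-2x^3$,
$$\Phi(x,y)=\min_{z,w}\big(y^3-3x^2y-2x^3-4cx^2+4(s-z)^2s+4(s-w)^2w\big).\tag{2}$$

*Step 4: the comb.* Consider one of the $2r$ terms $\Phi(s-c,y)$ in (1), and let $S$ be the interval of $s$. Give this term its own variables
$$x\in S-c,\qquad z\in[1,c],\qquad w\in[c,2],\qquad u_1,u_2,u_3\in S.$$
The $u_i$ are copies of $s$ and replace it. Let $g_0$ be the sum, over all terms, of
$$y^3-3x^2y-2x^3-4cx^2+4(u_2-z)^2u_2+4(u_3-w)^2w.$$
Let $\Pi$ be the sum, over all terms, of
$$(u_1-x-c)^2(u_1+c)+(u_2-u_1)^2u_2+(u_3-u_2)^2u_3.$$
For each $0<j<r$, also add $(u_3-u_3')^2u_3$ to $\Pi$, where $u_3,u_3'$ belong to the two terms containing $s_j$.

By (2), the minimum of $g_0$ subject to $\Pi=0$ is $\mu$. Each square in $\Pi$ has a multiplier of at least 1. Thus any point of the box can be moved to a point of the box with $\Pi=0$ by changing each coordinate by at most $4\sqrt\Pi$: for each $s_j$, keep one copy $u_3$ and adjust its other copies and the corresponding variables $x$.

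Let $\Lambda\ge1$ be a bound, of polynomial length, on $\|\nabla g_0\|_1$ over the box. With $M=8\Lambda^2/\gamma^3$,
$$g_0+M\Pi\ \ge\ \mu-4\Lambda\sqrt\Pi+M\Pi\ \ge\ \mu-\gamma^3/2.$$
The minimum of $g_0+M\Pi$ is therefore at most 0 if $T$ is a subset sum, and at least $\gamma^3/2$ otherwise.

Finally, we make the polynomial homogeneous. We have
$$(u_1-x-c)^2(u_1+c)=(u_1-c)^2(u_1+c)-2x(u_1^2-c^2)+x^2(u_1+c).$$
So every monomial of degree below 3 is a constant, or a power of a single $x$ or a single $u_1$. Attach to each $x$ and each $u_1$ a new variable with interval $[1,1]$, and use it to raise these monomials to degree 3.

The blocks $u_3,u_2,u_1,x,y_j,x',u_1',u_2',u_3'$, for $j=1,\dots,r$, join into one path. Every other variable is a leaf, and each vertex of the path carries at most one leaf. ∎

### Proof of Theorem 2

The Hessian of a cubic is affine, so the region where it is positive semidefinite is convex. Ahmadi and Zhang [1] used this fact to study local minima. We need the following approximate version of their idea.

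**Lemma 1.** *Given a rational polynomial $g$ of degree at most 3 on $Q=[-1,1]^l$ and a rational $\eta\in(0,1)$, one can find in polynomial time a point $\tilde x\in Q$ such that $g(\tilde x)\le g(x^*)+\eta$ for every $x^*\in Q$ with $\nabla^2g(x^*)\succeq0$.*

*Proof.* We may assume $l\ge1$. Put $\alpha=\eta/(3l)$, $\tilde g=g+\alpha\|x\|_2^2$, and
$$K_t=\{x\in Q:\nabla^2\tilde g(x)\succeq0,\ \tilde g(x)\le t\}.$$
This set is compact and convex. A rational point $y\notin K_t$ can be separated from it in polynomial time:

- If $y\notin Q$, use a facet of $Q$.
- If $\nabla^2\tilde g(y)\not\succeq0$, find a rational $v$ with $v^T\nabla^2\tilde g(y)v<0$. Use the affine inequality $v^T\nabla^2\tilde g(x)v\ge0$.
- Otherwise $\tilde g(y)>t$, and convexity gives $\nabla\tilde g(y)\cdot(x-y)<0$ on $K_t$.

If the resulting normal vector is zero, $K_t$ is empty.

Choose $\rho\in(0,1]$ of polynomial length such that coordinate changes of at most $\rho$ within $Q$ alter $\tilde g$ by at most $\eta/3$, and its Hessian by at most $2\alpha$ in operator norm. For any $x^*$ as in the statement and any $t\ge g(x^*)+2\eta/3$, the set $K_t$ contains a cube of side $\rho$.

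In polynomial time, the ellipsoid method [10, Section 3.2] either finds a point of $K_t$ (success) or establishes that its volume is below $\rho^l$ (failure). It fails for $t$ below a lower bound on $\tilde g$. If it also fails for $t$ exceeding an upper bound on $g$ by 1, there is no $x^*$, and any output will do.

Otherwise, bisection gives a failure at $t^-$ and a success at $t^+\le t^-+\eta/3$. Every $x^*$ satisfies $t^-<g(x^*)+2\eta/3$. The point found at $t^+$ is the required $\tilde x$. ∎

We now prove the theorem. Substitute the point intervals and rescale the others to $[-1,1]$. We may treat the connected components separately.

*The graph has boundedly many vertices of degree at least 3.* Suppose there are many. Since vertex degrees are bounded, many of them have pairwise disjoint closed neighborhoods. Extend their stars to a spanning tree. A tree of bounded vertex degree with many branch vertices has a path through many branch vertices. This path and its side edges contain a subdivision of $K$, a contradiction.

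Let $Z$ be the set of vertices of degree at least 3, or any single vertex if there are none. Deleting $Z$ leaves at most $\Delta|Z|$ induced paths, which we call *threads*.

Fix a global minimizer $x^*$, and call $v$ *pinned* if $x_v^*=\pm1$. Guess the pinned vertices of $Z$, the first and last pinned vertices of each thread (if any), and the values of all these variables. There are polynomially many guesses.

After substituting the guessed values, the problem splits into independent parts. Each thread contributes the stretch strictly between its two guessed vertices. All other remaining variables form one more part. For the correct guess, this last part has no pinned vertex, so its Hessian at $x^*$ is positive semidefinite. We apply Lemma 1 to it.

For a stretch, together with its two ends, form an acyclic digraph with nodes $(v,\sigma)$, where $\sigma=\pm1$. Draw an arc from $(v,\sigma)$ to $(v',\sigma')$ whenever $v$ precedes $v'$. For this arc, fix $x_v=\sigma$ and $x_{v'}=\sigma'$, and apply Lemma 1 to the variables strictly between them. Define its length as the value, at the resulting point, of the nonconstant monomials supported on the segment from $v$ to $v'$, omitting powers of $x_v$ alone.

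A directed path between the guessed ends assigns values to the whole stretch. Its length is the cost of these values, up to a constant independent of the path. For the correct guess, consider the path through all pinned vertices of $x^*$ in the stretch. Between consecutive pinned vertices the Hessian at $x^*$ is positive semidefinite, so each arc loses at most $\eta$. A shortest path does at least as well.

Every guess thus produces a point of the box. The best of these points has value at most $f(x^*)+(n+1)\eta$. Replace $\eta$ by $\eta/(n+1)$. ∎

### Proof of Theorem 3

We eliminate variables along a tree of bounded depth, as is done in integer programming [8]. Exact elimination is too expensive. Even on a star it produces a sum of $n-1$ algebraic functions, whose algebraic degree can be exponential. We therefore approximate algebraic functions by short lists of rational functions, for which sums stay small.

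All polynomials manipulated below have a bounded number of variables and are written densely. Their sums, products, compositions, and determinants can then be computed in polynomial time. We also use the following consequence of cylindrical algebraic decomposition [3].

**Sign enumeration.** *For a fixed number of real variables, all sign vectors taken by a given finite family of rational polynomials can be listed in polynomial time.*

A *fraction* is a pair of rational polynomials $A/B$. It is *defined* where $B\ne0$.

**Lemma 2.** *Fix $k\ge0$. Given $P\in\mathbb Q[y_1,\dots,y_k,z]$ and a rational $\eta\in(0,1)$, one can compute in polynomial time a list of fractions in $y$ with the following property. If $y\in\mathbb R^k$, $P(y,\cdot)\not\equiv0$, and $z_0\in[-1,1]$ is a root of $P(y,\cdot)$, then some listed fraction is defined at $y$ and is within $3\eta$ of $z_0$.*

Step 2 below is a quantitative complex analogue of Thom's lemma [3]. The filter in Step 4 is familiar from spectral divide-and-conquer methods [2]. Related approximations with logarithmic dependence on the accuracy are obtained by different methods in [5].

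*Proof.* Write $P=\sum_{i<N}p_i(y)z^i$, with $N\ge2$. For each index $l$, we construct a list that works wherever $|p_l(y)|=\max_i|p_i(y)|>0$. The union of these lists is the answer.

*Step 1: a monic polynomial.* Put $H=(3/\eta)^N$ and
$$q(z)=z^N+H\,P(y,z)/p_l(y).$$
Its complex roots $z_1,\dots,z_N$, counted with multiplicity, have modulus at most $R=1+H$. Also $|q(z_0)|\le1$.

If all roots were farther than $\eta$ from $z_0$, then on the unit circle
$$|q(z)|=|q(z_0)|\prod_j\frac{|z-z_j|}{|z_0-z_j|}\le(1+2/\eta)^N<H.$$
This contradicts Cauchy's estimate, because the coefficient of $z^l$ is $H$. So we may assume $|z_1-z_0|\le\eta$.

*Step 2: rough values of the derivatives identify a root.* Suppose a root $z'$ satisfies
$$|q^{(i)}(z')-q^{(i)}(z_1)|\le\tfrac18\big(|q^{(i)}(z_1)|+\eta^N\big)\qquad(1\le i<N).\tag{3}$$
We claim that $|z'-z_1|\le\eta$. Note that (3) also holds for $i=0$.

Let $t=z'-z_1\ne0$, $\beta_i=q^{(i)}(z_1)t^i$, and $M=\max_i|\beta_i|$. Since $\beta_0=0$, we have $M=|\beta_{i+1}|$ for some $0\le i<N$. For this $i$, Taylor's formula gives
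$$|t|^i\,|q^{(i)}(z')-q^{(i)}(z_1)|=\Big|\sum_{j\ge1}\frac{\beta_{i+j}}{j!}\Big|\ge(3-e)M\ge M/4.$$
By (3), the left side is at most $(M+\eta^N|t|^i)/8$. Hence $M\le\eta^N|t|^i$. Since $q$ is monic, $M\ge|\beta_N|\ge|t|^N$. Thus $|t|^{N-i}\le\eta^N$, which proves the claim.

*Step 3: listing the rough values.* All the numbers $|q^{(i)}(z_1)|$ are at most $R'=(N+1)!\,2^NH$. For each $\sigma=2^j\eta^N\le R'+1$, with $j\ge0$, cover the disc $|w|\le2\sigma$ by a bounded number of closed discs of radius $b=\sigma/24$, centered at points of the square lattice of spacing $b$. This gives polynomially many discs. Every $w$ with $|w|\le R'$ lies in one whose radius satisfies $24b\le|w|+\eta^N$.

For $1\le i<N$, choose the first disc of smallest radius that contains $q^{(i)}(z_1)$. Let $c_i$ be its center and $b_i$ its radius, and put
$$u_i(z)=\big(q^{(i)}(z)-c_i\big)/b_i.$$
Then $|u_i(z_1)|\le1$. Any root $z'$ with $|u_i(z')|\le2$ for all $i$ satisfies (3), and so is within $\eta$ of $z_1$.

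The chosen tuple of discs is determined by the signs, at $(y,z_1)$, of
$$p_l(y)^2\big(|q^{(i)}(z)-c|^2-b^2\big),$$
where $i$ and the disc $(c,b)$ vary. These are rational polynomials in the $k+2$ real variables $y,\operatorname{Re}z,\operatorname{Im}z$. Sign enumeration therefore gives polynomially many tuples, among which is the correct one for every $(y,z_1)$.

*Step 4: averaging over the nearby roots.* There are fewer than $N^2$ numbers $|u_i(z_j)|$. Split $(1,2)$ into $N^2$ equal open intervals. One of them contains none of these numbers; let $\rho$ be its midpoint. Each ratio $|u_i(z_j)|/\rho$ then differs from 1 by at least $1/(4N^2)$.

Put $\tau=\eta/(16N^2R)$. Choose an integer $m=O(N^2\log(1/\tau))$ with $(1+1/(4N^2))^{-m}\le\tau$, and set
$$\omega_j=\prod_{i=1}^{N-1}\frac1{1+(u_i(z_j)/\rho)^m},\qquad \zeta=\frac{\sum_j z_j\omega_j}{\sum_j\omega_j}.$$
A factor of $\omega_j$ is within $2\tau$ of 1 if $|u_i(z_j)|<\rho$, and within $2\tau$ of 0 otherwise.

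Let $J$ be the set of $j$ such that $|u_i(z_j)|<\rho$ for all $i$. Then $\omega_j$ is within $4N\tau$ of 1 for $j\in J$, and within $4N\tau$ of 0 for $j\notin J$. By Step 3, $1\in J$, and $|z_j-z_1|\le\eta$ for $j\in J$. Hence $\sum_j\omega_j\ne0$ and
$$|\zeta-z_1|\le\frac{|J|\eta+8N^2R\tau}{|J|-4N^2\tau}\le2\eta.$$
It follows that $|\operatorname{Re}\zeta-z_0|\le3\eta$.

To compute $\zeta$ without knowing the roots, let $C$ be the companion matrix of $q$, and put $W=\prod_i\big(I+(u_i(C)/\rho)^m\big)$. Triangularizing $C$ shows that $W$ is invertible and that
$$\zeta=\frac{\operatorname{tr}(C\operatorname{adj}W)}{\operatorname{tr}(\operatorname{adj}W)}.$$
Clearing powers of $p_l$ gives, in polynomial time, $\zeta=A(y)/B(y)$. Here $A$ and $B$ have Gaussian rational coefficients, and $B(y)\ne0$. We list the fraction $\operatorname{Re}(A\bar B)/(B\bar B)$ for every tuple from Step 3 and each of the $N^2$ choices of $\rho$. ∎

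We now prove the theorem. Take a depth-first-search forest of the graph. It has at most $h$ levels, and each edge joins a vertex to one of its ancestors. The variables of any monomial therefore lie on one branch.

Substitute the point intervals, rescale the others to $[-1,1]$, and set aside the constant term. Assign each monomial to its deepest variable. Let $\Lambda$ be 1 plus the degree of $f$ times the sum of the absolute values of its coefficients. On the cube, every partial sum of monomials is $\Lambda$-Lipschitz in each variable.

For a vertex $v$, let $f_v$ be the sum of the monomials assigned to its subtree. Let $y$ be the vector of variables at its proper ancestors, and let $V_v(y)$ be the minimum of $f_v$ over the variables of the subtree.

A *rule* for $v$ assigns a fraction in $y$ to each variable of the subtree. It is *valid* at $y$ if all these fractions are defined there and have values in $[-1,1]$. Its *cost* is the resulting value of $f_v$. A list of rules is *$\alpha$-good* if, at every $y$ in the cube, some valid rule costs at most $V_v(y)+\alpha$.

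**Claim.** *From $\alpha$-good lists for the children of $v$, one can compute in polynomial time a $(2n\alpha+3\Lambda\eta)$-good list for $v$.*

*Construction.* Write $z=x_v$. At each $(y,z)$ in the cube, select for every child its first valid rule of least cost. Call the resulting tuple a *combination*. A leaf has just the empty combination.

The selection is determined by the signs of a family $\mathcal P$ of polynomials in $(y,z)$. For each fraction $A/B$ in a rule, $\mathcal P$ contains $B$ and $A\pm B$. For any two rules of the same child, it contains the numerator and denominator of the difference of their costs. Throughout, we use products of powers of the original denominators as common denominators.

Sign enumeration gives polynomially many combinations, including all those that are ever selected. Substituting a combination $\sigma$ into $f_v$ gives a fraction $F_\sigma(y,z)$. Add $z\pm1$ and the numerators of all $\partial F_\sigma/\partial z$ to $\mathcal P$.

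Apply Lemma 2 to each member of $\mathcal P$. Let $\mathcal R$ consist of the resulting fractions and the constants $\pm1$. The list for $v$ consists of the rules
$$\big(\zeta(y),\ \sigma(y,\zeta(y))\big)$$
for all $\zeta\in\mathcal R$ and all listed combinations $\sigma$.

*Correctness.* Fix $y$, and let $U(z)$ be the minimum of $f_v$ over the variables strictly below $v$. The function $U$ is $\Lambda$-Lipschitz, and its minimum is $V_v(y)$. Given $(y,z)$, the subtrees of different children are independent. Hence, wherever $\sigma$ is selected,
$$U(z)\le F_\sigma(y,z)\le U(z)+n\alpha.\tag{4}$$

Mark the roots in $[-1,1]$ of those $P\in\mathcal P$ for which $P(y,\cdot)\not\equiv0$. We show that some marked point $z_0$ satisfies $U(z_0)\le V_v(y)+n\alpha$.

Let $z^*$ minimize $U$. If it is marked, take $z_0=z^*$. Otherwise it lies in an open interval between consecutive marked points. On this interval, all signs are constant. So one combination $\sigma$ is selected throughout, and $F_\sigma(y,\cdot)$ is defined and monotone. Move from $z^*$ towards an endpoint $z_0$, in a direction in which $F_\sigma$ does not increase. By (4) and the continuity of $U$,
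$$U(z_0)\le F_\sigma(y,z^*)\le V_v(y)+n\alpha.$$

By Lemma 2, some $\zeta\in\mathcal R$ is defined at $y$ and has $|\zeta(y)-z_0|\le3\eta$. If $\zeta(y)\notin[-1,1]$, replace $\zeta$ by the nearer of the constants $\pm1$, which only decreases the error. Use the combination selected at $(y,\zeta(y))$. The resulting rule is valid, and by (4) its cost is at most
$$U(\zeta(y))+n\alpha\le V_v(y)+2n\alpha+3\Lambda\eta.$$
This proves the claim.

Apply the claim from the leaves upwards. Each level increases the size of the data polynomially, and there are at most $h$ levels. The total time is therefore polynomial.

At a root, $y$ is empty, so the valid rules are rational points. Take the best one at each root. The total error is at most $3n\Lambda(2n)^h\eta$, and it remains to rescale $\eta$. ∎

### Proof of Theorem 4

Condition (b) of Proposition 1 always holds for $k=1$. If it holds for all $k$, the proposition gives $\kappa(\mathcal G)=\infty$. Otherwise, it gives $\kappa(\mathcal G)=k+1$, where $k$ is the largest integer for which the condition holds. So every finite critical exponent is an integer, and is at least 2.

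If $\mathcal G$ omits a path, no member of $\mathcal G$ contains that path, and Theorem 3 gives $\kappa(\mathcal G)=\infty$. If $\mathcal G$ contains all paths, Theorem 1(b) gives $\kappa(\mathcal G)\le4$. This proves (a) and (b).

For (c), a class containing all combs has $\kappa\le3$ by Theorem 1(c). If the class omits a comb, no member contains a subdivision of it. Theorem 2 then gives $\kappa\ge4$.

For (d), Theorem 1 gives the three upper bounds on $\kappa$. The matching lower bounds come from the case $k=1$, from the theorem of Del Pia and Khajavirad, and from Theorem 2, respectively. ∎
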